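\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avgerr}{\mathrm{AvgErr}}

\title{One Sample at a Time:\\
A Short Proof of the Tracking Bounds for Client-Specific Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dorn} bounded the error with which a federated server tracks a
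drifting convex objective when every client keeps a data window of its own.
They also showed that the leading term is optimal up to the sixth root of the
number of window scales. We give short, self-contained proofs of both results.

The upper bound is proved for the same algorithm, under the same assumptions,
and with the same constants. A deterministic inequality splits the error into
one term per stored sample, and each term is bounded in one line by holding all
other samples fixed. No filtration or biased-oracle analysis is needed.

In our lower bound almost every sample equals zero, so a union bound replaces
the divergence and posterior calculations. A random shift of the drift clocks
makes the estimate the same at every time, so it integrates trivially. The
constant improves by a factor of more than three, and the condition on the
horizon disappears.
\end{abstract}

\section{Introduction}

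A learner that stores an observation of a moving population pays for it in two
ways. The observation is out of date, by an amount proportional to its age, and
it is noisy. For a weighted sample mean both costs can be read off sample by
sample: the first is linear in the weight of the sample and the second is
quadratic. An accelerated, projected method run on data from many clients is far
from a sample mean. We show that the same accounting applies to it nonetheless,
and that it yields the main theorem of \citet{dorn}.

\paragraph{The problem.}
Client $m$ has weight $w_m$ and receives data at rate $\lambda_m$. Its gradients
have noise level at most $\sigma_m$ and drift at speed at most $\gamma_m$. At
every moment a server must name a point of a convex set of diameter $D$, and it
pays the suboptimality of that point for the current weighted objective.

\paragraph{What is known.}
\citet{dorn} identified the scale of this error as
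\[
 D\cH=D\Bigl(\sum_m w_m^{3/2}\sigma_m\sqrt{\gamma_m/\lambda_m}\Bigr)^{2/3}.
\]
Their main theorem (Theorem~4.1, with Corollary~4.2) attains it up to explicit
remainders. Their converse (Theorem~B.2, with Corollary~5.1) is of order
$D\cH/J^{1/6}$ when the ideal windows occupy $J$ dyadic scales. We know of no
other proofs of these statements.

\paragraph{Contributions.}
We reprove both statements in full, quoting nothing beyond textbook
inequalities.
\begin{enumerate}
\item \textbf{The upper bound, sample by sample.}
The error of a solve is at most an initial-distance term plus an age cost and a
noise cost for each sample (Lemma~\ref{lem:sample}). Theorem~\ref{thm:upper}
follows by inserting ages and batch sizes. The argument covers projected SGD as
well.
\item \textbf{The lower bound, without information theory.}
In our instance the current sign of each group of clients is, with probability
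at least $255/256$, absent from the data. This gives Theorem~\ref{thm:lower} for
every horizon, with constant $1/7$ in place of $(1/\sqrt3-1/4)/8\approx0.041$.
\end{enumerate}

\section{Related work}

The individual devices used here are known. Our contribution is to combine them
so that the steps in the left column of Table~\ref{tab:steps} become
unnecessary.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proofs and what takes their place.}
\label{tab:steps}
\smallskip
\begin{tabular}{@{}p{0.58\linewidth}p{0.37\linewidth}@{}}
\toprule
\citet{dorn} & This paper\\
\midrule
Stochastic accelerated recursion, with the noise absorbed by Young's inequality
(Lemma~C.1)
& The deterministic inequality for one plain gradient step, summed\\
\addlinespace
Biased-oracle model, filtration of a solve, conditional moments of the
aggregated gradient (Appendix~C)
& One sample, with the others fixed\\
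\addlinespace
A second potential lemma for SGD (Appendix~D) & The same lemma\\
\addlinespace
Gaussian divergences, Pinsker's inequality, an identity between posterior means
and total variation, independence of the posteriors (Appendix~E)
& One union bound\\
\addlinespace
Counting complete blocks, vector integral inequality (Appendix~E)
& A random shift of each clock\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Client-specific windows.}
The model, the algorithm and the results are due to \citet{dorn}. We keep their
elementary estimates of ages, batch sizes and prefixes, and their choice of
windows. In the lower bound we keep their triangular blocks, their
fourth-moment step (the classical proof of Khintchine's inequality), and their
computation for dyadic bins. All of these are proved below.

\paragraph{Acceleration and noise.}
The solver is an accelerated stochastic method of the type studied by
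\citet{lan}. \citet[Section~4.2]{kb} observed that an accelerated step is a
plain gradient step on a contracted objective. Such objectives appear earlier in
\citet{dn}; see also \citet{kovalev} for stochastic methods and
\citet[Section~4.5]{survey} for an exposition. The one-step inequality with an
inexact gradient, and the comparison of a noisy step with a noiseless one by
nonexpansiveness, can be found in \citet[Section~3.2]{xz}. We make that
comparison for a single sample, in the spirit of algorithmic stability
\citep{be}.

\paragraph{Lower bounds.}
Blocks with independent signs are standard under drift \citep{bgz,mu}. Oracles
that usually return zero are standard for stationary problems with moment
constraints \citep{dllo,arjevani,everest}. Shifting a block process at random to
make it stationary is folklore.

\section{Setting}
\label{sec:setting}

\paragraph{Objective.}
Let $\cX\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ and
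Euclidean projection $\Pi$. Finitely many clients have weights $w_m>0$ that sum
to one. At time $t\ge0$ the target is
\[
 F^t=\sum_mw_mf_m^t,\qquad f_m^t(x)=\E_{\xi\sim\mathcal D_m^t}\,\ell(x;\xi).
\]
The laws $\mathcal D_m^t$ are deterministic and unknown to the learner. On
$\cX$, every $F^t$ is convex and $L$-smooth, $L>0$, and satisfies
$\|\nabla F^t\|\le G$.

\paragraph{Samples and drift.}
All samples are independent, and one that reaches client $m$ at time $s$ has law
$\mathcal D_m^s$. For such a sample $\xi$, every fixed $x\in\cX$ and every
$t\ge0$, we assume
\begin{gather}
 \E\nabla\ell(x;\xi)=\nabla f_m^s(x),\qquad
 \E\|\nabla\ell(x;\xi)-\nabla f_m^s(x)\|^2\le\sigma_m^2,\label{eq:noise}\\
 \|\nabla f_m^t(x)-\nabla f_m^s(x)\|\le\gamma_m|t-s|.\label{eq:drift}
\end{gather}

\paragraph{Arrivals.}
The arrival times are fixed throughout. The number $N_m(t)$ of arrivals at
client $m$ up to time $t$ satisfies $N_m(0)=0$ and is \emph{regular} with rate
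$\lambda_m>0$:
\begin{equation}\label{eq:regular}
 \tfrac12\lambda_m(t-s)\le N_m(t)-N_m(s)\le2\lambda_m(t-s)
 \qquad\text{whenever }t-s\ge2/\lambda_m .
\end{equation}

\paragraph{Loss and notation.}
A trajectory of reports $(x_t)$ has loss
\[
 \avgerr_T=\frac1T\int_0^T\E\bigl[F^t(x_t)-\min_\cX F^t\bigr]\,dt .
\]
We write $a_m=w_m\gamma_m$ and $b_m=w_m^2\sigma_m^2/\lambda_m$, and
\[
 \bar\gamma=\sum_ma_m,\qquad \Xi^2=\sum_mb_m,\qquad
 \cS=\sum_m\sqrt{a_mb_m},\qquad \cH=\cS^{2/3}.
\]

\section{Tracking with client-specific windows}

\subsection{Windows, batches, and the solver}

We recall Algorithm~1 of \citet{dorn}. Its parameters are an integer $K\ge1$,
window lengths $h_m\ge2K/\lambda_m$, a point $x_\circ\in\cX$, and a stride
$\Delta>0$. One communication round takes time $\tau\ge0$, so a solve takes time
$c=K\tau$, and $\Delta\ge c$ is required. The value $h_m=\infty$ is allowed if
$\gamma_m=0$, with the convention $a_mh_m=1/h_m=0$.

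Solve $j\ge0$ begins at $s_j=s_0+j\Delta$, where $s_0=2K/\min_m\lambda_m$. If
$s_j<h_m$, client $m$ contributes the samples that arrived in $(0,s_j]$.
Otherwise it contributes those in $((p-1)h_m,ph_m]$, where
$p=\lfloor s_j/h_m\rfloor$. In both cases
\begin{equation}\label{eq:window}
 \text{the interval has length }h_{m,j}:=\min\{s_j,h_m\}\ge2K/\lambda_m
 \text{ and lies in }(s_j-2h_{m,j},\,s_j].
\end{equation}
Using arrival times only, the client divides these samples into disjoint batches
$\cB_{m,1},\dots,\cB_{m,K}$ whose sizes differ by at most one. We suppress $j$
in quantities internal to a solve. The stepsize is
\[
 \eta=\min\Bigl\{\frac1{4L},\frac D{\sqrt{2S}}\Bigr\},\qquad
 S=\sum_{k=1}^Kk^2\sum_m\frac{w_m^2\sigma_m^2}{|\cB_{m,k}|},
\]
with $D/0=\infty$. Starting from $x^0=v^0=x_\circ$, and with $\theta_k=2/(k+1)$,
round $k=1,\dots,K$ computes
\begin{equation}\label{eq:alg}
\begin{aligned}
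 y^k&=(1-\theta_k)x^{k-1}+\theta_kv^{k-1},\qquad&
 g^k&=\sum_m\frac{w_m}{|\cB_{m,k}|}\sum_{i\in\cB_{m,k}}\nabla\ell(y^k;\xi_i),\\
 v^k&=\Pi(v^{k-1}-k\eta g^k),&
 x^k&=(1-\theta_k)x^{k-1}+\theta_kv^k .
\end{aligned}
\end{equation}
Put $t_j=s_j+c$. The output $x_j=x^K$ is the report on $\cI_j=[t_j,t_{j+1})$,
and $x_\circ$ is the report on $[0,t_0)$.

\subsection{The guarantee and the best windows}

For a vector $h$ of window lengths, let
\[
 \Psi(h)=2\sum_ma_mh_m+\beta_0\sqrt{\sum_mb_m/h_m},\qquad\beta_0=4\sqrt{2/3}.
\]

\begin{theorem}[Dorn et al., Theorem~4.1]
\label{thm:upper}
In the setting of Section~\ref{sec:setting}, for every $j\ge0$ and $t\in\cI_j$,
\begin{equation}\label{eq:pointwise}
 \E\bigl[F^t(x_j)-\min_\cX F^t\bigr]
 \le\frac{4LD^2}{K(K+1)}+D\,\Psi\bigl((h_{m,j})_m\bigr)+D\bar\gamma(c+\Delta).
\end{equation}
For every $T\ge s_0+c$,
\begin{equation}\label{eq:average}
 \avgerr_T\le\frac{4LD^2}{K(K+1)}+D\,\Psi(h)+D\bar\gamma(c+\Delta)+\cT_T,
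\end{equation}
where
\[
 \cT_T=\beta_0D\,\Xi\Bigl(\frac2{\sqrt T}+\frac\Delta{T\sqrt{s_0}}\Bigr)
       +\frac{GD(s_0+c)}T .
\]
\end{theorem}

The proof (Appendix~\ref{app:upper}) finishes the optimization argument before
it takes any expectation. What is left is a sum in which the gradient error of
each sample is paired with the point $v^k$ produced in that sample's round. With
the other samples fixed, $v^k$ is a Lipschitz function of this one error.
Assumptions \eqref{eq:noise} and \eqref{eq:drift} then apply exactly as stated,
to one sample at one fixed point.

\begin{corollary}[Dorn et al., Corollary~4.2]
\label{cor:windows}
Assume that $\cS>0$ and that $\gamma_m>0$ implies $\sigma_m>0$. Put
$h_m^\star=(2/3)^{1/3}\cS^{-1/3}\sqrt{b_m/a_m}$ if $\gamma_m>0$, and
$h_m^\star=\infty$ otherwise. Then $h^\star$ minimizes $\Psi$. With
$h_m=\max\{h_m^\star,2K/\lambda_m\}$ and $T\ge s_0+c$,
\begin{equation}\label{eq:optimized}
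 \avgerr_T\le6(2/3)^{1/3}D\cH+\frac{4LD^2}{K(K+1)}
 +4KD\sum_m\frac{a_m}{\lambda_m}+D\bar\gamma(K\tau+\Delta)+\cT_T .
\end{equation}
\end{corollary}

\section{Can another rule do better?}

\paragraph{Rules and instances.}
Take $\cX=[-D/2,D/2]\times\{0\}^{d-1}$. Fix the arrival times and the parameters
of Section~\ref{sec:setting}, with all $\sigma_m>0$. A \emph{causal rule} knows
these and the loss $\ell$. It computes $x_t$ from an independent random seed and
all samples that have arrived by time $t$. Let $\cR_T^\star$ be the infimum over
causal rules of the supremum of $\avgerr_T$ over all losses and laws allowed by
Section~\ref{sec:setting}.

\begin{theorem}[Groups with separate clocks]
\label{thm:lower}
Let $\cJ_1,\dots,\cJ_J$ be disjoint nonempty sets of clients. Suppose that
lengths $T_j$ and amplitudes $A_m\ge0$ satisfy, for all $j$ and $m\in\cJ_j$,
\begin{equation}\label{eq:groups}
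 T_j\ge\frac2{\lambda_m},\qquad A_m\le\frac{\gamma_mT_j}2,\qquad
 4T_j\sum_{n\in\cJ_j}\frac{\lambda_nA_n^2}{\sigma_n^2}\le\frac1{128}.
\end{equation}
Put $C_j=\sum_{m\in\cJ_j}w_mA_m$ and suppose that $\sum_jC_j\le G$. Then, for
every $T>0$,
\[
 \cR_T^\star\ge\frac D7\Bigl(\sum_jC_j^2\Bigr)^{1/2}.
\]
Moreover, for each rule and each $T$, some deterministic admissible path forces
at least this loss.
\end{theorem}

Theorem~B.2 of \citet{dorn} is this statement with the smaller constant
$(1/\sqrt3-1/4)/8$ and the extra hypothesis $T\ge\max_jT_j$.

\paragraph{The construction.}
The model constrains only the mean and the variance of a sample. A client with a
signal of size $A_m$ can therefore send zero, except with probability
$A_m^2/\sigma_m^2$, when it sends a magnified copy of the signal. The last
condition in \eqref{eq:groups} then implies that a group sends at most $1/256$
nonzero samples per block on average. Appendix~\ref{app:lower} gives the proof.

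\begin{corollary}[Dyadic window scales]
\label{cor:dyadic}
Assume $\cS>0$. Divide the clients with $\gamma_m>0$ into nonempty bins
$\cJ_1,\dots,\cJ_J$ on each of which $q_m=\sqrt{b_m/a_m}$ varies by a factor of
at most two. Put
\[
 T_j=\Bigl(128\sum_{m\in\cJ_j}\frac{\lambda_m\gamma_m^2}{\sigma_m^2}\Bigr)^{-1/3},
 \qquad C_j=\frac{T_j}2\sum_{m\in\cJ_j}a_m,\qquad
 \cS_j=\sum_{m\in\cJ_j}\sqrt{a_mb_m}.
\]
If $T_j\ge2/\lambda_m$ for all $j$ and $m\in\cJ_j$, and $\sum_jC_j\le G$, then
for every $T>0$,
\[
 \cR_T^\star\ge c_1D\Bigl(\sum_j\cS_j^{4/3}\Bigr)^{1/2}
 \ge c_1\frac{D\cH}{J^{1/6}},\qquad c_1=\frac1{28\cdot128^{1/3}}.
\]
The bins $[2^iq_{\min},2^{i+1}q_{\min})$ give
$J\le1+\log_2(q_{\max}/q_{\min})$.
\end{corollary}

This contains Corollary~5.1 of \citet{dorn}. Suppose in addition that the last
four terms of \eqref{eq:optimized} sum to at most $3D\cH$, which is what the
hypotheses of their Corollary~B.3 arrange. Then
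\[
 c_1D\cH/J^{1/6}\le\cR_T^\star\le\bigl[6(2/3)^{1/3}+3\bigr]D\cH .
\]

\section{Conclusion and limitations}

The upper bound rests on the inequality for one projected gradient step and the
nonexpansiveness of the projection. The lower bound rests on a union bound and a
fourth moment. The original hard instance is Gaussian, so the original proof
also shows that the lower bound persists when the noise must be Gaussian. That
is not part of the stated theorem, and our instance does not give it. We do not
decide whether the factor $J^{1/6}$ is necessary. Nor do we revisit the separate
results of \citet{dorn} on periodic streams and on unknown drift.

\appendix

\section{Proofs of the upper bounds}
\label{app:upper}

\subsection{The cost of each sample}

Fix a solve $j$ and a time $t\in\cI_j$, and put $W_k=k(k+1)/2$. If sample $i$
belongs to $\cB_{m,k}$, write $m(i)=m$ and $k(i)=k$, let $r_i$ be its arrival
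time, and give it the weight $\omega_i=kw_m/|\cB_{m,k}|$. By definition,
\begin{equation}\label{eq:weights}
 \sum_{i:\,m(i)=m}\omega_i=W_Kw_m,\qquad
 \sum_i\omega_i^2\sigma_{m(i)}^2=S .
\end{equation}

\begin{lemma}[Age and noise, sample by sample]
\label{lem:sample}
For any deterministic stepsize $0<\eta\le1/(2L)$, the iteration \eqref{eq:alg}
satisfies
\[
 W_K\,\E\bigl[F^t(x^K)-\min_\cX F^t\bigr]\le\frac{D^2}{2\eta}
 +\sum_i\Bigl(D\,\omega_i\gamma_{m(i)}(t-r_i)
              +\eta\,\omega_i^2\sigma_{m(i)}^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $u$ minimize $F^t$ on $\cX$ and put $F=F^t-F^t(u)$. The error of sample $i$
is
\[
 e_i=\nabla\ell(y^{k(i)};\xi_i)-\nabla f_{m(i)}^t(y^{k(i)}).
\]

\emph{Step 1: a deterministic inequality.}
Let $\phi$ be convex and $(1/\eta)$-smooth on $\cX$. For $v\in\cX$ and any
vector $e$, the point $v^+=\Pi\bigl(v-\eta(\nabla\phi(v)+e)\bigr)$ satisfies
\begin{equation}\label{eq:step}
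\begin{aligned}
 \phi(v^+)-\phi(u)
 &\le\ip{\nabla\phi(v)}{v^+-u}+\frac{\|v^+-v\|^2}{2\eta}\\
 &\le\frac{\|v-u\|^2-\|v^+-u\|^2}{2\eta}+\ip e{u-v^+}.
\end{aligned}
\end{equation}
The first line is smoothness and convexity at $v$. The second is the projection
inequality $\eta\ip{\nabla\phi(v)+e}{v^+-u}\le\ip{v-v^+}{v^+-u}$, with the right
side expanded into squares.

Take $\phi_k(v)=W_kF\bigl((1-\theta_k)x^{k-1}+\theta_kv\bigr)$. It is convex,
and it is $2L$-smooth because $W_k\theta_k^2\le2$. Since $W_k\theta_k=k$,
\[
 kg^k=k\nabla F(y^k)+\sum_{i:\,k(i)=k}\omega_ie_i
     =\nabla\phi_k(v^{k-1})+\sum_{i:\,k(i)=k}\omega_ie_i ,
\]
so \eqref{eq:step} applies to the step from $v^{k-1}$ to $v^k$. On its left
side, $\phi_k(v^k)=W_kF(x^k)$. Also $\phi_k(u)\le W_{k-1}F(x^{k-1})$, by
convexity, $F(u)=0$ and $W_k(1-\theta_k)=W_{k-1}$. Summing over $k$, with
$W_0=0$, gives
\begin{equation}\label{eq:pathwise}
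 W_KF(x^K)\le\frac{D^2}{2\eta}+\sum_i\omega_i\ip{e_i}{u-v^{k(i)}}.
\end{equation}

\emph{Step 2: one sample.}
Fix $i\in\cB_{m,k}$ and let $\E_i$ integrate over $\xi_i$ with all other samples
held fixed. The solve starts at $x_\circ$ and does not use $\xi_i$ before round
$k$. Hence $y^k$ is a constant, and $v^k=\Pi(z-\eta\omega_ie_i)$ for a constant
vector $z$. Put $\mu=\E_ie_i$ and $\bar v=\Pi(z-\eta\omega_i\mu)$. Since
$\E_i\ip{e_i-\mu}{u-\bar v}=0$ and $\Pi$ is nonexpansive,
\[
 \E_i\ip{e_i}{u-v^k}=\E_i\ip\mu{u-v^k}+\E_i\ip{e_i-\mu}{\bar v-v^k}
 \le D\|\mu\|+\eta\omega_i\E_i\|e_i-\mu\|^2 .
\]
By \eqref{eq:noise} and \eqref{eq:drift}, this is at most
$D\gamma_m(t-r_i)+\eta\omega_i\sigma_m^2$. The samples are independent, so
taking expectations in \eqref{eq:pathwise} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{The bound at time $t$.}
By \eqref{eq:window}, a sample of client $m$ has age
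$t-r_i\le2h_{m,j}+c+\Delta$. The stepsize satisfies $1/\eta\le4L+\sqrt{2S}/D$
and $\eta S\le D\sqrt{S/2}$, so $D^2/(2\eta)+\eta S\le2LD^2+D\sqrt{2S}$.
Lemma~\ref{lem:sample} and \eqref{eq:weights} now give
\[
 \E\bigl[F^t(x_j)-\min_\cX F^t\bigr]
 \le\frac{2LD^2+D\sqrt{2S}}{W_K}+2D\sum_ma_mh_{m,j}+D\bar\gamma(c+\Delta).
\]
By \eqref{eq:regular} and \eqref{eq:window}, client $m$ contributes
$n\ge\lambda_mh_{m,j}/2\ge K$ samples. Therefore
\begin{equation}\label{eq:batch}
 |\cB_{m,k}|\ge\lfloor n/K\rfloor\ge n/(2K)\ge\lambda_mh_{m,j}/(4K).
\end{equation}
Together with $\sum_{k\le K}k^2\le K(K+1)^2/3$, this yields
$2S\le\frac{32}3W_K^2\sum_mb_m/h_{m,j}$. As $\beta_0^2=32/3$, we have proved
\eqref{eq:pointwise}.

\emph{The time average.}
From $h_{m,j}\le h_m$ and $1/h_{m,j}\le1/h_m+1/s_j$ we get
\[
 \Psi\bigl((h_{m,j})_m\bigr)\le\Psi(h)+\beta_0\Xi/\sqrt{s_j}.
\]
The interval $\cI_0$ has length $\Delta$, and for $t\in\cI_j$ with $j\ge1$ we
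have $s_j>j\Delta>t-t_1\ge0$. So the integral of $1/\sqrt{s_j}$ over
$t\in[t_0,T]$ is at most
\[
 \frac\Delta{\sqrt{s_0}}+\int_0^T\frac{dr}{\sqrt r}
 =\frac\Delta{\sqrt{s_0}}+2\sqrt T .
\]
Before $t_0=s_0+c$ the gap is at most $GD$. Integrating \eqref{eq:pointwise}
thus gives \eqref{eq:average}.\qed

\subsection{Proof of Corollary~\ref{cor:windows}}

Put $P=\sum_ma_mh_m$ and $Q=\sum_mb_m/h_m$. The Cauchy--Schwarz inequality gives
$PQ\ge\cS^2$. By the inequality of arithmetic and geometric means,
\[
 \Psi(h)=2P+\tfrac{\beta_0}2\sqrt Q+\tfrac{\beta_0}2\sqrt Q
 \ge3\bigl(\beta_0^2PQ/2\bigr)^{1/3}\ge6(2/3)^{1/3}\cH .
\]
At $h^\star$ each of the three summands equals $2(2/3)^{1/3}\cH$, so $h^\star$
is a minimizer. Raising $h_m^\star$ to $\max\{h_m^\star,2K/\lambda_m\}$ does not
increase $Q$ and adds at most $2K\sum_ma_m/\lambda_m$ to $P$. Now apply
\eqref{eq:average}.\qed

\subsection{Projected SGD}

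The same argument proves Proposition~B.1 of \citet{dorn}. There the solver is
$z^k=\Pi(z^{k-1}-\eta g^k)$, with $z^0=x_\circ$ and gradients taken at
$z^{k-1}$, and the output is $\bar z=K^{-1}\sum_{k=1}^Kz^k$. The stepsize is
$\eta=\min\{1/(2L),D/\sqrt{2U}\}$, where
$U=\sum_{k,m}w_m^2\sigma_m^2/|\cB_{m,k}|$.

Use $\phi_k=F$ and $\omega_i=w_m/|\cB_{m,k}|$ in Lemma~\ref{lem:sample}. Since
$KF(\bar z)\le\sum_kF(z^k)$, the lemma holds for $\bar z$ with $K$ in place of
$W_K$. As before, $D^2/(2\eta)+\eta U\le LD^2+D\sqrt{2U}$, and \eqref{eq:batch}
gives $U\le4K^2\sum_mb_m/h_{m,j}$. Hence Theorem~\ref{thm:upper} holds for this
solver with first term $LD^2/K$ and with $2\sqrt2$ in place of $\beta_0$.

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Identify $\cX$ with $[-D/2,D/2]$, take $\ell(x;\xi)=\xi x$, and fix a causal
rule.

\paragraph{The instance.}
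Draw shifts $\psi_j$ uniformly from $[0,1)$ and signs $\varsigma_{j,n}$
uniformly from $\{-1,1\}$, all independently. With $\Lambda(r)=1-|2r-1|$, define
\[
 Z_j(s)=\varsigma_{j,n}\,\Lambda(s/T_j+\psi_j-n),\qquad
 n=\lfloor s/T_j+\psi_j\rfloor .
\]
Each $Z_j$ is a chain of triangular blocks of length $T_j$. It is bounded by one
and is $(2/T_j)$-Lipschitz. At any fixed time $t$, the variables $Z_j(t)$ are
independent and uniform on $[-1,1]$.

For $m\in\cJ_j$ put $p_m=A_m^2/\sigma_m^2$. By \eqref{eq:groups},
$8p_m\le4T_j\lambda_mp_m\le1/128$, so $p_m<1$. \emph{Mark} each arrival at
client $m$ with probability $p_m$, independently of everything else. A sample
arriving there at time $s$ is
\[
 \xi=\begin{cases}
      A_mZ_j(s)/p_m&\text{if the arrival is marked,}\\
      0&\text{otherwise.}
     \end{cases}
\]
Clients outside the groups always receive zero.

For fixed shifts and signs, the samples are independent, with mean $A_mZ_j(s)$
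and second moment at most $\sigma_m^2$. The mean moves at speed at most
$2A_m/T_j\le\gamma_m$. The objective $F^s(x)=x\sum_jC_jZ_j(s)$ is linear, with
slope at most $\sum_jC_j\le G$ in absolute value. So every choice of shifts and
signs is an admissible instance.

\paragraph{The current signs are rarely in the data.}
Fix $t\ge0$. Let $E_j$ be the event that group $j$ has a marked arrival in
$(t-T_j,t]$. By \eqref{eq:regular}, client $m\in\cJ_j$ has at most
$2\lambda_mT_j$ arrivals there; if $t<T_j$, apply \eqref{eq:regular} to
$(0,T_j]$. The union bound and \eqref{eq:groups} give
\[
 \mathbb P(E_j)\le\sum_{m\in\cJ_j}2\lambda_mT_jp_m\le\frac1{256}.
\]
Condition on the shifts and the marks. The block of group $j$ that contains $t$
began after $t-T_j$. If $E_j$ fails, the sign of that block enters no sample
received by time $t$, so it is independent of $x_t$. Consequently
\begin{equation}\label{eq:hidden}
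 \E\bigl[Z_j(t)\,x_t\bigr]=\E\bigl[Z_j(t)\mathbf 1_{E_j}\,x_t\bigr].
\end{equation}

\paragraph{The gap at time $t$.}
Put $\Theta=\sum_jC_jZ_j(t)$ and $\rho^2=\E\Theta^2=\frac13\sum_jC_j^2$. The gap
of $x_t$ is $\frac D2|\Theta|+\Theta x_t$. The $Z_j(t)$ are centered and are
independent of each other and of the marks. By \eqref{eq:hidden} and the
Cauchy--Schwarz inequality,
\[
 \bigl|\E[\Theta x_t]\bigr|
 \le\frac D2\,\E\Bigl|\sum_jC_jZ_j(t)\mathbf 1_{E_j}\Bigr|
 \le\frac D2\Bigl(\frac13\sum_jC_j^2\,\mathbb P(E_j)\Bigr)^{1/2}
 \le\frac D2\cdot\frac\rho{16}.
\]
Since $\E Z_j(t)^4=\frac15\le3(\E Z_j(t)^2)^2$, expanding the fourth power gives
$\E\Theta^4\le3\rho^4$. H\"older's inequality
$(\E\Theta^2)^3\le(\E|\Theta|)^2\,\E\Theta^4$ then gives
$\E|\Theta|\ge\rho/\sqrt3$. Altogether,
\[
 \E\bigl[F^t(x_t)-\min_\cX F^t\bigr]
 \ge\frac D2\Bigl(\frac1{\sqrt3}-\frac1{16}\Bigr)\rho
 \ge\frac D7\Bigl(\sum_jC_j^2\Bigr)^{1/2}.
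\]
The right side does not depend on $t$, so it also bounds from below the mean of
$\avgerr_T$ over the shifts and signs. Some choice of them has loss at least
this mean.\qed

\subsection{Proof of Corollary~\ref{cor:dyadic}}

The amplitudes $A_m=\gamma_mT_j/2$ satisfy the last two conditions of
\eqref{eq:groups} with equality, so Theorem~\ref{thm:lower} applies. Suppose
that $q\le q_m\le2q$ on bin $j$. Then
\[
 a_m=\frac{\sqrt{a_mb_m}}{q_m}\ge\frac{\sqrt{a_mb_m}}{2q},\qquad
 \frac{\lambda_m\gamma_m^2}{\sigma_m^2}=\frac{\sqrt{a_mb_m}}{q_m^3}
 \le\frac{\sqrt{a_mb_m}}{q^3}.
\]
Hence $T_j\ge q\,(128\cS_j)^{-1/3}$ and $C_j\ge\cS_j^{2/3}/(4\cdot128^{1/3})$,
which proves the first inequality. The second is H\"older's inequality
$\cS=\sum_j\cS_j\le J^{1/4}\bigl(\sum_j\cS_j^{4/3}\bigr)^{3/4}$, raised to the
power $2/3$.\qed

\end{document}
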